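# Maxbias curves of the multivariate Minimum Volume Ellipsoid estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxbias curve of the Minimum Volume Ellipsoid (MVE) location estimator is studied in dimension $p\ge2$, under arbitrary contamination of an elliptical model with a strictly decreasing density. An exact formula is obtained whenever the fraction of contamination exceeds an explicit threshold. For the MVE with maximal breakdown point this threshold is below $1/2$ for every such model and every dimension. At the Normal model it is of order $(\log p)/\sqrt p$. In this range a worst contaminating distribution is uniform on a sphere of codimension two, and no worst distribution has fewer than $p$ support points. At the Normal model, for all fractions bounded away from the breakdown point, the formula is correct up to a dimension-free factor, and point mass contaminations understate the maxbias by a factor of order at least $\sqrt p$. Above a similar threshold, the explosion maxbias of the MVE scatter estimator with unknown location is also obtained exactly.

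**Key words:** Affine isoperimetric inequality, Maxbias curve, Minimum Volume Ellipsoid, Multivariate location, Robustness

**AMS subject classifications:** 62F35, 62H12

## 1 Introduction

The MVE estimator of Rousseeuw (1985) looks for the smallest ellipsoid covering a fraction $1-\alpha$ of the observations $x_1,\dots,x_n\in\mathbb R^p$, where $0<\alpha\le\frac12$. The center of this ellipsoid estimates location, and its shape matrix, suitably rescaled, estimates scatter. The MVE is affine equivariant and has asymptotic breakdown point $\alpha$. Its use in outlier detection is commonly justified by its low bias (Van Aelst and Rousseeuw 2009).

For $p=1$ this bias is well understood. The maxbias curves of the scale part are due to Martin and Zamar (1993). Croux and Haesbroeck (2001) compared them with those of other estimators based on subranges, and closed by pointing out that the multivariate MVE and Minimum Covariance Determinant (MCD) location estimators remained to be treated. Maxbias curves were then derived for the univariate MVE location estimator (Croux and Haesbroeck 2002) and for the Minimum Volume Ball, whose shape is fixed (Croux et al. 2002). Adrover and Yohai (2002) included the MVE in a numerical comparison and observed that its bias grows with $p$. For the scatter part, Yohai and Maronna (1990) considered point mass contaminations and a known center. A known center is still the usual assumption in maxbias computations for scatter (Adrover and Ruiz 2025).

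This paper treats the affine equivariant MVE under arbitrary contamination. An upper bound for the bias is easy to write down. The difficulty is that no point mass attains it when $p\ge2$, since an ellipsoid can reach a single point by stretching, while hardly moving its center. It will be shown that, above an explicit level of contamination, outliers spread over a suitable ring do attain the bound. At the Normal model in high dimensions, the resulting bias is of larger order than that caused by any point mass.

Section 2 gives the maxbias curves. Section 3 compares them with the bias under point masses and evaluates them at the Normal model. Section 4 lists what remains open, and all proofs are in the appendix.

## 2 Maxbias curves

### 2.1 Definition

By affine equivariance, an elliptical model may be taken to be spherical. Throughout, $p\ge2$, $0<\varepsilon<\alpha\le\frac12$, and

**(F)** $F$ has a density $f(x)=g(\|x\|^2)$, where $g$ is positive, continuous and strictly decreasing on $[0,\infty)$.

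Ellipsoids are closed, and $|E|$ denotes the volume of $E$ divided by that of the unit ball. An MVE solution at a distribution $G$ is an ellipsoid minimizing $|E|$ subject to $G(E)\ge1-\alpha$. Its center is $T_\alpha(G)$. If there are several solutions, any one may be selected, and the maxbias results below hold for every selection. The maxbias curve is

$$B(\varepsilon)=\sup_{G\in\mathcal F_\varepsilon}\|T_\alpha(G)\|,\qquad \mathcal F_\varepsilon=\{(1-\varepsilon)F+\varepsilon H;\ H\text{ any distribution}\}.$$

We call $H$ a *worst contaminating distribution* if the center of some MVE solution at $(1-\varepsilon)F+\varepsilon H$ has norm $B(\varepsilon)$.

Write $x=(x_1,y)$ with $y\in\mathbb R^{p-1}$, and let $X=(X_1,Y)\sim F$. Let $r(m)$ and $\rho(m)$ be the $m$-quantiles of $\|X\|$ and $\|Y\|$. Put

$$m^-=\frac{1-\alpha-\varepsilon}{1-\varepsilon},\qquad m^+=\frac{1-\alpha}{1-\varepsilon},\qquad V^\pm=r(m^\pm)^p,\qquad w(m)=\frac{m^+-m}{m^+-m^-}.$$

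For $G=(1-\varepsilon)F+\varepsilon H$,

$$G(E)\ge1-\alpha\iff H(E)\ge w(F(E)).\tag{2.1}$$

The centered ball of radius $r(m^+)$ always satisfies (2.1). As in the regression argument of Martin et al. (1989), it follows that every MVE solution satisfies

$$|E|\le V^+\quad\text{and}\quad F(E)\ge m^-.\tag{2.2}$$

An ellipsoid with $F(E)\ge m^-$ meets a fixed ball, and its axes are bounded away from zero. Such ellipsoids with $|E|\le v$ therefore form a compact family. Since $G(E)$ is upper semicontinuous in $E$, MVE solutions exist. Compactness also shows that the maxima below are attained.

### 2.2 Maxbias for the MVE location estimator

Consider the spheroids

$$S(t,a,b)=\Big\{(x_1,y);\ \frac{(x_1-t)^2}{a^2}+\frac{\|y\|^2}{b^2}\le1\Big\},\qquad |S(t,a,b)|=ab^{p-1},$$

and define, for $v>V^-$,

$$t_\varepsilon(v)=\max\{t;\ F(S(t,a,b))\ge m^-\text{ for some }a,b>0\text{ with }ab^{p-1}\le v\}.\tag{2.3}$$

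This number is positive. By enlarging $b$, a maximizer $S_v=S(t_\varepsilon(v),a_v,b_v)$ can be chosen with $|S_v|=v$. The *ring contamination* $H_v$ is the uniform distribution on

$$\Big\{(x_1,y);\ x_1=t_\varepsilon(v)+\frac{a_v}{\sqrt p},\quad \|y\|=b_v\sqrt{1-\frac1p}\Big\}.\tag{2.4}$$

This set lies on the boundary of $S_v$. For $p=2$ it consists of two points.

The first three lemmas describe operations on an ellipsoid.

**Lemma 1.** *Let the ellipsoid $E$ project onto the interval $[t-a,t+a]$ of the first axis, and define $b$ by $ab^{p-1}=|E|$. Then $F(E)\le F(S(t,a,b))$, with equality only if $E=S(t,a,b)$. Moreover, $F(S(t,a,b))$ is strictly decreasing in $|t|$.*

After a rotation, Lemma 1 shows that the center $\mu$ of any ellipsoid with $|E|\le v$ and $F(E)\ge m^-$ satisfies

$$\|\mu\|\le t_\varepsilon(v),\quad\text{with strict inequality if }F(E)>m^-.\tag{2.5}$$

**Lemma 2.** *For $m^-\le m<1$ let $\Lambda(m)=m/m^-$. If $F(S(t,a,b))\ge m$, then*

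$$F\big(S(t,a,b\Lambda(m)^{-1/(p-1)})\big)\ge m^-.$$

*At the standard Normal distribution the same holds for $\Lambda(m)=(\rho(m)/\rho(m^-))^{p-1}$, and this function satisfies*

$$\log\Lambda(m)\ge\sqrt{\pi(p-1)}\,(m-m^-).\tag{2.6}$$

From now on, $\Lambda$ is either of the functions allowed by Lemma 2.

**Lemma 3.** *For all $j,k\ge0$, the spheroid $S(t,a,b)$ is contained in a spheroid $S(t+a\sqrt{jk/p},a',b')$ whose volume is $(1+j/p)^{p/2}(1+k)^{1/2}$ times as large.*

The fourth lemma limits the part of a sphere that a small ellipsoid can cover. Let $\delta_p=\max(1/p,1/68)$.

**Lemma 4.** *Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{p-1}$. Let $D\subset\mathbb R^{p-1}$ be an ellipsoid whose volume is $\xi<1$ times that of the unit ball. Then $\sigma(D)\le\min(1-\delta_p,\ \xi^{(p-2)/p})$.*

Put $L_p=(p+1)^{1/2}(1+1/p)^{p/2}$ and

$$\psi_p(L)=\begin{cases}\min(1-\delta_p,\ L^{-(p-2)/p})&\text{if }1<L<L_p\\ 0&\text{if }L\ge L_p.\end{cases}$$

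**Lemma 5.** *Let $E$ be an ellipsoid with $|E|\le v$ and $F(E)=m\ge m^-$.*

*(a) If $H_v(E)=1$, then $|E|=v$ and $E$ has the same center as $S_v$.*

*(b) If $m>m^-$, then $H_v(E)\le\psi_p(\Lambda(m))$.*

Lemma 5 is the central step. A competitor of $S_v$ that covers more good points must lose part of the ring, and by (2.1) it is ruled out when the loss exceeds the gain. Let $\tilde m$ be the largest number in $[m^-,m^+]$ such that

$$\psi_p(\Lambda(m))<w(m)\quad\text{for all }m^-<m<\tilde m.\tag{2.7}$$

Since $\psi_p\le1-\delta_p$, one always has $\tilde m\ge m^-+\delta_p(m^+-m^-)$.

**Proposition 1.** *Under (F), for all $p\ge2$ and $0<\varepsilon<\alpha\le\frac12$,*

$$t_\varepsilon\big(r(\tilde m)^p\big)\le B(\varepsilon)\le t_\varepsilon(V^+).$$

*If $\tilde m=m^+$, the maxbias of the MVE location estimator is therefore*

$$B(\varepsilon)=t_\varepsilon(V^+),\tag{2.8}$$

*and the ring contamination $H_{V^+}$ is a worst contaminating distribution.*

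The condition $\tilde m=m^+$ can be checked without solving (2.3). Let $\theta_2=\frac12$, and $\theta_p=L_p^{-(p-2)/p}$ for $p\ge3$.

**Corollary.** *One has $\tilde m=m^+$, and hence (2.8), in each of the following cases.*

*(a) $F$ is any distribution satisfying (F) and*

$$\frac{\varepsilon}{1-\alpha-\varepsilon}\ge\frac{L_p-1}{1-\theta_p}.$$

*(b) $F$ is standard Normal and*

$$\frac{\varepsilon}{1-\varepsilon}\ge\frac{\log L_p}{(1-\theta_p)\sqrt{\pi(p-1)}}.$$

For $\alpha=\frac12$, case (a) covers an interval ending at the breakdown point, whatever the model and the dimension. The right-hand side in (b) is asymptotic to $(\log p)/(2\sqrt{\pi p})$. Table 1 gives some values.

**Table 1.** Fraction of contamination (rounded upwards) from which the Corollary guarantees (2.8), for $\alpha=\frac12$

| $p$ | 2 | 3 | 5 | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| any $F$ | 0.381 | 0.435 | 0.419 | 0.428 | 0.443 | 0.462 | 0.472 | 0.491 |
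| Normal | 0.381 | 0.435 | 0.408 | 0.300 | 0.238 | 0.180 | 0.146 | 0.068 |

### 2.3 Maxbias for the MVE scatter estimator

The Fisher consistent scatter functional $C_\alpha$ is defined by writing the MVE solution as $\{x;\ (x-T_\alpha)^tC_\alpha^{-1}(x-T_\alpha)\le r(1-\alpha)^2\}$. Its explosion maxbias curve is

$$B^+(\varepsilon)=\sup_{G\in\mathcal F_\varepsilon}\lambda_{\max}(C_\alpha(G))^{1/2}.$$

Let

$$a_\varepsilon(v)=\max\{a;\ F(S(0,a,b))\ge m^-\text{ for some }b>0\text{ with }ab^{p-1}\le v\}.$$

**Proposition 2.** *Assume (F) and $\Lambda\big(\frac12(m^-+m^+)\big)\ge2$. Then*

$$B^+(\varepsilon)=\frac{a_\varepsilon(V^+)}{r(1-\alpha)}.$$

By Lemma 2, the condition holds for every model and dimension if $\alpha=\frac12$ and $\varepsilon\ge\frac13$. At the Normal model it holds if $\varepsilon/(1-\varepsilon)\ge2\log2/\sqrt{\pi(p-1)}$.

## 3 Comparison of the bias behavior

Let $\Delta_z$ be the point mass at $z$. Denote by $B_\Delta(\varepsilon)$ the supremum of $\|T_\alpha(G)\|$ over the distributions $G=(1-\varepsilon)F+\varepsilon\Delta_z$. Put

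$$A=\frac{V^+}{\rho(m^-)^{p-1}},\qquad \kappa_p=\frac1{\sqrt p}\Big(1-\frac1p\Big)^{(p-1)/2}>\frac1{\sqrt{ep}}.$$

**Proposition 3.** *Assume (F), $p\ge2$ and $0<\varepsilon<\alpha$.*

*(a) An MVE solution at $(1-\varepsilon)F+\varepsilon\Delta_z$ is either centered at the origin or, after a rotation, a spheroid $S(t,a,b)$ with $a\le A$ and*

$$0<t<\frac ap\Big(1-\frac{b^2}{a^2}\Big).$$

*In particular, $B_\Delta(\varepsilon)\le A/p$.*

*(b) Whenever (2.8) holds, every worst contaminating distribution has at least $p$ support points.*

At the Normal model, $B(\varepsilon)$ has a simple asymptotic equivalent.

**Proposition 4.** *Let $F$ be standard Normal. Then $B(\varepsilon)\le t_\varepsilon(V^+)\le\kappa_pA$ for all $0<\varepsilon<\alpha$. Moreover, $B(\varepsilon)\sim\kappa_pA$ in each of the following limits.*

*(a) If $\alpha$ and $\varepsilon$ are fixed and $p\to\infty$, then, with $z_\pm=\Phi^{-1}(m^\pm)$,*

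$$B(\varepsilon)\sim\exp\Big\{(z_+-z_-)\sqrt{p/2}-\frac{z_+^2-z_-^2}{6}\Big\}.$$

*(b) If $\alpha=\frac12$, $p$ is fixed and $\varepsilon\uparrow\frac12$, then*

$$B(\varepsilon)\sim\frac{\sqrt2\,\kappa_p}{\Gamma(\frac{p+1}2)}\,\frac{|\log(1-2\varepsilon)|^{p/2}}{1-2\varepsilon}.$$

In both limits, Proposition 3(a) gives

$$B(\varepsilon)\ge(1+o(1))\sqrt{p/e}\;B_\Delta(\varepsilon).$$

For $\alpha=\frac12$, part (a) reads $B(\varepsilon)\sim\exp(z_+\sqrt{2p})$, where $z_+=\Phi^{-1}\big(\frac1{2(1-\varepsilon)}\big)$ is the maxbias of the univariate median. Part (b) gives the exact rate of a regular explosion, in the terminology of Croux and Haesbroeck (2001).

The last result also covers the small fractions of contamination left out by the Corollary. It involves $Q=V^+/V^-$, the ratio of the largest to the smallest MVE volume over $\mathcal F_\varepsilon$.

**Proposition 5.** *Let $F$ be standard Normal and $\varepsilon_0<\alpha$. There are constants $c,C>0$, depending only on $\alpha$ and $\varepsilon_0$, such that for all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

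$$c\sqrt{Q^2-1}\le B(\varepsilon)\le t_\varepsilon(V^+)\le C\sqrt{Q^2-1},\qquad B_\Delta(\varepsilon)\le\frac C{\sqrt p}\sqrt{Q^2-1},$$

*and $c\,\varepsilon\sqrt p\le\log Q\le C\varepsilon\sqrt p$.*

The gap of order $\sqrt p$ thus persists however small $\varepsilon$ is. The expression $\sqrt{Q^2-1}$ has the form of the regression global maxbias curve of Croux and Haesbroeck (2001), with volume in the role of scale.

For $\alpha=\frac12$, the Corollary provides an $\varepsilon_0<\frac12$ above which (2.8) holds at the Normal model in all dimensions. Hence (2.8) is then correct up to an absolute constant for every $p\ge2$ and every $0<\varepsilon<\frac12$.

## 4 Conclusion

In dimension one, the worst contamination of the MVE can be sought among point masses. In higher dimensions this fails. Above the thresholds of the Corollary, the maxbias of the location estimator is given by (2.8) and is produced by a ring. At the Normal model, a computation or simulation restricted to point masses misses the maxbias by a factor that is unbounded in $p$. The comparison with Tukey's median (Chen and Tyler 2002) and the projection median (Adrover and Yohai 2002) is therefore less favorable to the MVE than such computations suggest.

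Three questions are not settled here. Below the thresholds only bounds have been obtained, and it is open whether (2.8) continues to hold there. The implosion maxbias of the MVE scatter estimator has not been determined. Finally, the argument uses the fact that the MVE only counts the points it covers, so it does not give the maxbias of the MCD location estimator.

## 5 Appendix

**Proof of Lemma 1:** This is Schwarz symmetrization. The section of $E$ at height $x_1$ has volume proportional to $(1-(x_1-t)^2/a^2)_+^{(p-1)/2}$. Replacing each section by the centered ball of equal volume therefore gives $S(t,a,b)$. By (F), this strictly increases the mass of each section that is changed, apart from the two extreme ones.

For the last statement, the chords of $S(t,a,b)$ parallel to the first axis have midpoint $t$, and $f$ is symmetric and strictly unimodal along them. $\square$

**Proof of Lemma 2:** Let $S=S(t,a,b)$ and $0<\beta\le1$. Then

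$$F(S(t,a,\beta b))=\beta^{p-1}\int_Sf(x_1,\beta y)\,dx\ge\beta^{p-1}F(S),$$

which gives the first claim.

At the Normal distribution the middle term equals $\beta^{p-1}\int_S\exp\{(1-\beta^2)\|y\|^2/2\}\,dF$. The integrand increases with $\|y\|$. Among sets of mass at least $m$, the integral is therefore smallest for the cylinder $\{\|y\|\le\rho(m)\}$. Hence $F(S(t,a,\beta b))\ge P(\|Y\|\le\beta\rho(m))$, and one takes $\beta=\rho(m^-)/\rho(m)$.

Maximizing over $u$ and using Stirling's lower bound gives

$$\frac{(u/2)^{k/2}e^{-u/2}}{\Gamma(k/2+1)}\le\frac1{\sqrt{\pi k}}\qquad(u,k>0).\tag{5.1}$$

For $k=p-1$ and $u=\rho(m)^2$, the left-hand side is the reciprocal of $\frac{d}{dm}\log\rho(m)^{p-1}$. This proves (2.6). $\square$

**Proof of Lemma 3:** With $u=(x_1-t)/a$, the spheroid is $\{\|y\|^2/b^2\le1-u^2\}$. Now

$$1-u^2\le1-u^2+\frac{(\sqrt k\,u+\sqrt{j/p})^2}{1+k}=1+\frac jp-\frac{(u-\sqrt{jk/p})^2}{1+k}.$$

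The right-hand side defines a spheroid with the stated center, with $b'=b\sqrt{1+j/p}$ and $a'=a\sqrt{(1+j/p)(1+k)}$. $\square$

**Proof of Lemma 4:** Put $n=p-1$ and let $U\sim\sigma$. Write $D=\{q\le1\}$ with $q(u)=(u-u_0)^tM(u-u_0)$. Since $\det M>1$, the arithmetic-geometric mean inequality gives $\mathbb Eq(U)\ge\operatorname{tr}(M)/n>1$.

The $p$ vertices of an inscribed regular simplex have the same first two moments as $U$, so one of them lies outside $D$. Averaging over rotations of the simplex gives $\sigma(D)\le1-1/p$.

Next we use the fourth moment method, applied to quadratic forms for instance by He et al. (2008). Write $Z=q(U)-\mathbb Eq(U)=Z_1+Z_2$, where $Z_1$ is a linear form and $Z_2$ a traceless quadratic form in $U$. Put $s_i=\mathbb EZ_i^2$.

For a standard Normal vector, such forms have kurtosis at most $3$ and $15$. That vector is $U$ times an independent radius, and multiplying by an independent factor cannot lower the kurtosis. So $\mathbb EZ_1^4\le3s_1^2$ and $\mathbb EZ_2^4\le15s_2^2$. Terms odd in $U$ have mean zero, and therefore

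$$\mathbb EZ^4\le3s_1^2+6\sqrt{45}\,s_1s_2+15s_2^2\le17(s_1+s_2)^2=17(\mathbb EZ^2)^2.$$

If $Z\equiv0$, then $\sigma(D)=0$. Otherwise, the Cauchy–Schwarz and Hölder inequalities give

$$1-\sigma(D)\ge P(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{68}.$$

The remaining bound is trivial for $n=1$, so let $n\ge2$. The affine surface area of a convex body $K\subset\mathbb R^n$ is $\Omega(K)=\int_{\partial K}\kappa^{1/(n+1)}$, where $\kappa$ is the generalized Gauss curvature. With $K_0$ the unit ball, the affine isoperimetric inequality (Schneider 2014, Section 10.5) states that

$$\frac{\Omega(K)}{\Omega(K_0)}\le\Big(\frac{\operatorname{vol}K}{\operatorname{vol}K_0}\Big)^{(n-1)/(n+1)}.$$

Since $q\not\equiv1$ on the sphere, $\sigma(\partial D)=0$. If $\sigma(D)>0$, then $K=D\cap K_0$ is a convex body. Its boundary contains the part of the sphere interior to $D$, where $\kappa=1$. Thus $\sigma(D)\le\Omega(K)/\Omega(K_0)\le\xi^{(p-2)/p}$. $\square$

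**Proof of Lemma 5:** Let $S(t,a,b)$ be the spheroid associated with $E$ in Lemma 1. Its mass is at least $m$. Put

$$\lambda=\frac{\sqrt p\,(t_\varepsilon(v)-t)}a\ge0,\qquad \zeta=\lambda+\frac{a_v}a.$$

The ring (2.4) lies in the hyperplane $x_1=t+a\zeta/\sqrt p$. Let $\xi$ be the volume of the section of $E$ by this hyperplane, divided by that of the $(p-1)$-dimensional ball bounded by the ring. Since $b^{p-1}=|E|/a$ and $b_v^{p-1}=v/a_v$,

$$\xi=\frac{|E|}v\,(\zeta-\lambda)\Big(1+\frac{1-\zeta^2}{p-1}\Big)_+^{(p-1)/2}.$$

Applying $1+u\le e^u$ to each of the last two factors gives

$$\xi\le\frac{|E|}v\,e^{\zeta-\lambda-1}e^{(1-\zeta^2)/2}=\frac{|E|}v\,e^{-\lambda-(\zeta-1)^2/2}\le\frac{|E|}v\,e^{-\lambda}.\tag{5.2}$$

(a) If $H_v(E)=1$, then $E$ contains the convex hull of the ring, so $\xi\ge1$. By (5.2), $|E|=v$ and $\lambda=0$. The first coordinate of the center of $E$ is thus $t_\varepsilon(v)$, and its other coordinates vanish by (2.5).

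(b) Let $L=\Lambda(m)>1$. Lemma 2 gives a spheroid with the same $t$ and $a$, with mass at least $m^-$ and volume at most $v/L$. Enlarging it by Lemma 3 and using definition (2.3) shows that

$$\lambda\ge\sqrt{jk}\quad\text{whenever}\quad(1+j/p)^{p/2}(1+k)^{1/2}\le L.$$

The choice $j=k=\log L$ is admissible. It gives $\xi\le1/L$ by (5.2), and Lemma 4 yields $H_v(E)\le\min(1-\delta_p,L^{-(p-2)/p})$. This bound is also valid if the section is empty or a single point.

If $L\ge L_p$, the choice $j=1$, $k=p$ is admissible too. Then $\zeta>\lambda\ge\sqrt p$, so $E$ does not meet the hyperplane and $H_v(E)=0$. $\square$

**Proof of Proposition 1:** The upper bound follows from (2.2) and (2.5).

Let $V^-<v<r(\tilde m)^p$, and let $E$ be any MVE solution at $(1-\varepsilon)F+\varepsilon H_v$. Since $S_v$ satisfies (2.1), $|E|\le v$. A centered ball has the largest mass for its volume, so $m=F(E)<\tilde m$. If $m>m^-$, Lemma 5(b) and (2.7) give $H_v(E)<w(m)$, contradicting (2.1). Hence $m=m^-$ and $H_v(E)=1$. By Lemma 5(a), $B(\varepsilon)\ge t_\varepsilon(v)$.

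The nondecreasing function $t_\varepsilon$ is left continuous. Indeed, moving $S_v$ slightly towards the origin strictly increases its mass, after which its volume can be reduced. Letting $v\uparrow r(\tilde m)^p$ gives the lower bound.

Finally, suppose $\tilde m=m^+$ and take $v=V^+$. If an ellipsoid with $|E|<V^+$ satisfied (2.1), the same argument and Lemma 5(a) would give $|E|=V^+$, a contradiction. So $S_{V^+}$ is an MVE solution under $H_{V^+}$. $\square$

**Proof of the Corollary:** Put $\tau=1-w(m)\in(0,1)$. By Lemma 2, $\Lambda(m)\ge\Lambda_0(\tau)$, where in cases (a) and (b) respectively

$$\Lambda_0(\tau)=1+\frac{\tau\varepsilon}{1-\alpha-\varepsilon},\qquad\Lambda_0(\tau)=\exp\Big\{\frac{\tau\varepsilon\sqrt{\pi(p-1)}}{1-\varepsilon}\Big\}.$$

The hypothesis says that $\Lambda_0(1-\theta_p)\ge L_p$. Hence $\psi_p(\Lambda(m))=0$ for $\tau\ge1-\theta_p$.

Now let $\tau<1-\theta_p$. If $p=2$, then $\psi_p\le\frac12<1-\tau$. If $p\ge3$, the function $\Lambda_0^{-(p-2)/p}$ is strictly convex, equals $1$ at $0$ and is at most $\theta_p$ at $1-\theta_p$. It is therefore smaller than $1-\tau$ in between. $\square$

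The next two proofs use small deformations of an ellipsoid, in the manner of John (1948). Write $E=\{\mu+Mu;\ \|u\|\le1\}$, and let $U$ be uniform on the unit sphere of $\mathbb R^p$. For a polynomial $q$ of degree at most two and small $h$, the set $E_h=\{\mu+Mu;\ \|u\|^2+hq(u)\le1\}$ is an ellipsoid. In the coordinates $u$, its radius in direction $U$ is $1-hq(U)/2+O(h^2)$. The derivatives of $|E_h|$ and $F(E_h)$ at $h=0$ are therefore positive multiples of $-\mathbb Eq(U)$ and $-I(q)$, where

$$I(q)=\mathbb E[q(U)f(\mu+MU)].$$

This gives the following rule.

**(D)** If $\mathbb Eq(U)=0$, $I(q)<0$ and $\mathbb Eq_0(U)>0$, then for small $\eta>0$ and then small $h>0$, the deformation by $q+\eta q_0$ strictly decreases the volume and strictly increases the $F$-mass.

For $E=S(t,a,b)$ take $M=\operatorname{diag}(a,b,\dots,b)$. Then $f(\mu+MU)=g(N(U_1))$, with

$$N(u)=(t+au)^2+b^2(1-u^2).$$

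**Proof of Proposition 2:** Apply Lemma 1 along the longest axis of an MVE solution, and move the resulting spheroid to the origin. By (2.2), the longest semi-axis is at most $a_\varepsilon(V^+)$.

For the converse, let $V^-<v<V^+$ and $a=a_\varepsilon(v)$. Let $H$ put mass $\frac12$ at each of the points $(\pm a,0)$. Any MVE solution $E$ has $|E|\le v$, so $F(E)<m^+$ and $E$ contains at least one of these points.

Suppose it contains only one. Then $F(E)\ge\frac12(m^-+m^+)\ge\frac12$, so the origin is interior to $E$. The projection of $E$ on the first axis therefore has half-length $a'>a/2$. Symmetrize and center $E$ by Lemma 1, contract it by Lemma 2, and double its first axis. The result has mass at least $m^-$, volume at most $v$ and first semi-axis $2a'>a_\varepsilon(v)$, which is impossible. So $E$ contains both points, and its longest semi-axis is at least $a_\varepsilon(v)$.

It remains to show that $a_\varepsilon$ is left continuous at $V^+$. Stretching the ball of radius $r(m^-)$ shows that $a_\varepsilon(V^+)\ge V^+/r(m^-)^{p-1}>r(m^+)$. A maximizer $S(0,a,b)$ thus has $a>b$, so $g(N(u))$ is strictly decreasing in $u^2$. Hence $I(u_1^2-1/p)<0$. By (D) with $q_0=1$, there are centered spheroids arbitrarily close to the maximizer with smaller volume and larger mass. $\square$

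**Proof of Proposition 3:** (a) Rotate so that $z=(z_1,0)$ with $z_1\ge0$, and let $E$ be an MVE solution. If $z\notin E$, then $F(E)\ge m^+$ and $|E|\le V^+$, so $E$ is the centered ball.

Otherwise, $E$ has minimal volume among the ellipsoids that contain $z$ and have mass at least $m^-$. Its spheroid $S(t,a,b)$ from Lemma 1 also contains $z$. The mass of this spheroid equals $m^-$, since otherwise $b$ could be reduced. Hence $E=S(t,a,b)$. As $E\subset\{\|y\|\le b\}$, we have $b\ge\rho(m^-)$ and so $a\le A$.

Suppose $t\ne0$. Moving $E$ towards the origin increases its mass, so by minimality every such move loses $z$. This forces $t>0$ and $z_1=t+a$.

The polynomials $q=\pm(1-u_1)(1+pu_1)$ and $q_0=1-u_1$ vanish at the point corresponding to $z$, and $\mathbb Eq(U)=0$. By (D) and minimality, $I(q)=0$. Put

$$W(u)=(1-u)^{(p+1)/2}(1+u)^{(p-1)/2},\qquad W'(u)=-(1-u)(1+pu)(1-u^2)^{(p-3)/2}.$$

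The density of $U_1$ is proportional to $(1-u^2)^{(p-3)/2}$. The function $W$ vanishes at $\pm1$ and is unimodal with mode $-1/p$. Let $u_-<u_+$ be the two solutions of $W(u)=\ell$. Then $I(q)=0$ becomes

$$0=\int_{-1}^1W'(u)\,g(N(u))\,du=\int_0^{\max W}\big[g(N(u_-))-g(N(u_+))\big]\,d\ell.\tag{5.3}$$

The midpoint $\bar u=(u_-+u_+)/2$ lies in $(-1/p,0)$. The upper bound holds because $W(-u)>W(u)$ for $0<u<1$. For the lower bound, $(\log W)'(u)=-(1+pu)/(1-u^2)$ is larger in absolute value at $-1/p-d$ than at $-1/p+d$. So $W(-1/p-d)<W(-1/p+d)$ for $0<d<1-1/p$.

The derivative $N'(u)=2ta+2(a^2-b^2)u$ is affine and positive at $0$. If $N'(-1/p)\ge0$, then $N(u_+)-N(u_-)=(u_+-u_-)N'(\bar u)>0$ for every $\ell$, contradicting (5.3). Hence $N'(-1/p)<0$, which is the claimed inequality.

(b) Let $H$ be a worst distribution, and let $E$ be a solution whose center has norm $t_\varepsilon(V^+)$. By (2.5), $F(E)=m^-$, so $H(E)=1$. By (2.5) and Lemma 1, after a rotation $E=S(t,a,b)$ with $t=t_\varepsilon(V^+)>0$.

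For a unit vector $\nu$ put $q_\nu(u)=(\nu^tu)^2-\|u\|^2/p$. If $I(q_\nu)\ne0$, then (D) with $q=\pm q_\nu$ and $q_0=1$ gives an ellipsoid with the same center, smaller volume and larger mass. This contradicts (2.5), so $I(q_\nu)=0$. Also $I(u_1)<0$, because $N(u)>N(-u)$ for $u>0$.

Suppose $H$ has at most $p-1$ support points. In the coordinates $u$, they lie in $\{\nu^tu=0,\ \|u\|\le1\}$ for some $\nu$. Apply (D) with $q=q_\nu+u_1/(2p)$, $q_0=1$ and $\eta\le1/(2p)$. At the support points,

$$\|u\|^2+h(q(u)+\eta)\le(1-h/p)\|u\|^2+h/p\le1.$$

The deformed ellipsoid thus contains the support of $H$ and has larger $F$-mass and smaller volume than $E$. This is a contradiction. $\square$

The last two proofs use standard facts about chi-square distributions. For $m$ in a compact subinterval of $(0,1)$ and $z=\Phi^{-1}(m)$, the $m$-quantile satisfies $\chi^2_{k,m}=k+z\sqrt{2k}+\frac23(z^2-1)+o(1)$ uniformly as $k\to\infty$. Hence

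$$\frac k2\log\chi^2_{k,m}=\frac k2\log k+z\sqrt{k/2}-\frac{z^2+2}6+o(1).\tag{5.4}$$

By the local limit theorem, the $\chi_k^2$ density is of exact order $k^{-1/2}$ at the points $k+O(\sqrt k)$. So at the Normal model, uniformly in $p\ge2$ and in $m$ from such an interval,

$$r(m)^2\asymp p,\qquad\frac{r(m)^p}{\rho(m)^{p-1}}\asymp\frac d{dm}\log r(m)^p\asymp\frac d{dm}\log\rho(m)^{p-1}\asymp\sqrt p,\tag{5.5}$$

where $\asymp$ means that the ratio is bounded away from zero and infinity.

**Proof of Proposition 4:** The function $R(u)=P(\|Y\|^{p-1}\le u)$ is concave, since its derivative is proportional to $\exp(-u^{2/(p-1)}/2)$. Put $k_a(x)=a^{-1}(1-x^2/a^2)_+^{(p-1)/2}$. Let $S(t,a,b)$ have volume $V^+$ and mass at least $m^-$, with $t>0$. By Jensen's inequality,

$$m^-\le\mathbb E\,R\big(V^+k_a(X_1-t)\big)\le R\big(V^+(\phi*k_a)(t)\big),$$

where $\phi$ is the univariate Normal density. Therefore $(\phi*k_a)(t)\ge1/A$.

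Up to a factor depending only on $p$, $k_a$ is the first marginal density of the uniform distribution on the ball of radius $a$ in $\mathbb R^p$. The convolution of that distribution with $F$ has a spherical nonincreasing density, so it is a mixture of uniform distributions on centered balls. Hence $\phi*k_a$ is a mixture of functions $k_{a'}$. For every $a'$,

$$t\,k_{a'}(t)\le\max_{0\le u\le1}u(1-u^2)^{(p-1)/2}=\kappa_p.$$

It follows that $t_\varepsilon(V^+)\le\kappa_pA$.

For a lower bound, take $a_0>\sqrt p$ such that $m_0=m^-/(1-p/a_0^2)<1$. Put $b_0=\rho(m_0)$ and $A_0=V^+/b_0^{p-1}$. Concavity of $R$ and Bernoulli's inequality give

$$F(S(0,a_0,b_0))\ge m_0\,\mathbb E(1-X_1^2/a_0^2)_+^{(p-1)/2}\ge m_0(1-p/a_0^2)=m^-.$$

Apply Lemma 3 with $j=p/(p-1)$ and $1+k=(1-1/p)^pA_0^2/a_0^2$. The enlarged spheroid has volume $V^+$, so

$$t_\varepsilon(V^+)^2\ge\kappa_p^2A_0^2-\frac{a_0^2}{p-1}.\tag{5.6}$$

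If $k<0$, the right-hand side is negative and (5.6) is trivial. In both limits, (2.8) eventually holds by the Corollary.

(a) By (5.4) and $\kappa_p\sim(ep)^{-1/2}$, the product $\kappa_pA$ is asymptotic to the stated expression, which grows faster than any power of $p$. Take $a_0=p$. Then $m_0-m^-=O(1/p)$, so $A_0/A\to1$ by (5.5). The claim follows from (5.6).

(b) Here $m^-=1-m^+\sim1-2\varepsilon$ and $r(m^+)^2\sim2|\log(1-2\varepsilon)|$. Also $\rho(m)^{p-1}\sim2^{(p-1)/2}\Gamma(\frac{p+1}2)\,m$ as $m\to0$. So $\kappa_pA$ is again asymptotic to the stated expression. For fixed $a_0$, $A_0/A\to1-p/a_0^2$. Use (5.6) and then let $a_0\to\infty$. $\square$

**Proof of Proposition 5:** Constants may change from line to line and depend only on $\alpha$ and $\varepsilon_0$. Put $s=\log Q$. By (5.5),

$$s\asymp\sqrt p\,(m^+-m^-)\asymp\varepsilon\sqrt p,\qquad A\asymp\sqrt p\,Q.$$

Note that $\sqrt{Q^2-1}$ is of order $\sqrt s$ for bounded $s$, and of order $Q$ for $s$ bounded away from zero.

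*Upper bounds.* For $s$ bounded away from zero, they follow from $t_\varepsilon(V^+)\le\kappa_pA$ and $B_\Delta(\varepsilon)\le A/p$. It remains to treat small $s$.

Let $S=S(t,a,b)$ satisfy (2.2). Let $K$ be the centered ball of radius $r(m^+)$, and $f_0$ the value of $f$ on its boundary. Put $Z=\|X\|^2-r(m^+)^2$. Since $|S|\le|K|$,

$$m^+-m^-\ge F(K)-F(S)\ge\int_{K\triangle S}|f-f_0|\,dx=\mathbb E\big[|1-e^{Z/2}|;\ X\in K\triangle S\big].$$

Up to a null set, $X\in K\triangle S$ exactly when $Z$ lies between $0$ and $q(X_1)$, where

$$q(x)=x^2-r(m^+)^2+b^2\Big(1-\frac{(x-t)^2}{a^2}\Big).$$

For a small constant $\eta$ and $|x|\le\eta$, the conditional density of $Z$ given $X_1=x$ is at least $c/\sqrt p$ on $[-\eta,\eta]$. Let $d$ be the largest absolute value of a coefficient of $q$. Then

$$Cs\ge\int_{-\eta}^{\eta}\min(|q(x)|,\eta)^2\,dx\ge c\min(d,1)^2.$$

The last inequality holds by compactness for $d=1$, and follows for other $d$ by scaling.

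For small $s$ this gives $d\le C\sqrt s\le\frac12$. The two leading coefficients of $q$ are $1-b^2/a^2$ and $2tb^2/a^2$. So $|1-b^2/a^2|\le C\sqrt s$ and $|t|\le C\sqrt s$. Hence $t_\varepsilon(V^+)\le C\sqrt s$, and Proposition 3(a) gives $B_\Delta(\varepsilon)\le C\sqrt s\,A/p\le C\sqrt{s/p}$.

*Lower bound.* The squared distance from $X$ to a point of norm $t$ is distributed as $\chi^2_{p+2J}$, where $J$ is Poisson with mean $t^2/2$. The difference $P(\chi^2_k\le u)-P(\chi^2_{k+2}\le u)$ equals the left-hand side of (5.1). Shifting a centered ball by $t$ therefore reduces its mass by at most $t^2/(2\sqrt{\pi p})$. Applying this to the ball of radius $r(\tilde m)$, Proposition 1 gives

$$B(\varepsilon)^2\ge2\sqrt{\pi p}\,(\tilde m-m^-)\ge cs.$$

This settles the case of bounded $s$.

If $s$ exceeds a large constant, then $p\ge4$. With $\tau=1-w(m)$, (2.6) gives $\psi_p(\Lambda(m))\le e^{-cs\tau}$. This is smaller than $1-\tau$ at $\tau=1-1/s$, and by convexity on all of $(0,1-1/s]$. Thus $m^+-\tilde m\le(m^+-m^-)/s$, and (5.5) yields $r(\tilde m)^p\ge cV^+$.

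Apply Lemma 3 to the centered ball of radius $r(m^-)$, with $j=1$ and $1+k=e^{-1}(r(\tilde m)^p/V^-)^2\ge cQ^2$. The enlarged spheroid has volume at most $r(\tilde m)^p$. For large $s$, Proposition 1 and (5.5) therefore give

$$B(\varepsilon)\ge r(m^-)\sqrt{k/p}\ge cQ.\qquad\square$$
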